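# The Kronecker Core Passes Through the Propagator: Effective-Rank Bounds with Sharp Thresholds for the Global Empirical NTK

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazelden, Driscoll, Shlizerman and Shea-Brown factor the global empirical NTK of a weight-based model as $\mathcal P_{\rm core}(VV^\top\otimes I)\mathcal P_{\rm core}^*$, where $V$ holds the weight-site activity. This bounds the algebraic rank. It leaves open whether the low-dimensional structure of $V$ survives propagation. We prove that it does, under the same hypotheses. The full operator is dominated by a canonical Kronecker product $\Theta_q\otimes I$. Once $q$ exceeds an explicit threshold, the Schatten $q$-norm of $\Theta_q$ is at most $4\|\mathcal P\|^2$ times that of $VV^\top$. A companion inequality bounds the temporal effective rank of the NTK in terms of the effective rank of the core. For RNNs, GRUs and transformers with analytic activations and bounded preactivations, the threshold is a condition number times the logarithm of the activity rank, at any width, batch size and sequence length. This order is optimal. For contractive tanh RNNs with memory time $\tau$ and activity rank $r$, the optimal threshold falls to order $\sqrt\tau\log r$.

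## 1 Introduction

**Background and Motivation.** Let $J$ be the Jacobian of a network's internal state with respect to its weights. The operator $\mathrm{GeNTK}=JJ^*$ converts error signals into the first-order state corrections made by gradient descent (GD). The main theorem of Hazelden et al. (2026, Theorem 1) states that every well-posed weight-based model satisfies
$$\mathrm{GeNTK}=\mathcal P_{\rm core}(VV^\top\otimes I_n)\mathcal P_{\rm core}^*,\qquad \operatorname{rank}\mathrm{GeNTK}\le n\operatorname{rank}V. \tag{1}$$
The $k$ rows of $V$ are indexed by trials and times.

The rank bound is an equality for tanh RNNs, so it cannot be lowered in general. But it grows with the width $n$, and for $n\ge k$ it allows the NTK to spread evenly over all $k$ temporal modes. Hazelden et al. bound the rank of corrections by $\operatorname{rank}V$ when the propagator is separable in space and time. Otherwise they compare the spectra of the NTK and the core experimentally. They also point out that their factors depend on a choice of lifting.

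**Theoretical Findings.** We strengthen (1) by placing a Kronecker factor outside the propagator, where it constrains every correction directly. The general result needs neither separability nor contractivity.

- Proposition 1 defines a canonical *outer core*, independent of the lifting.
- Theorem 1 bounds the outer core and the temporal effective rank in terms of $VV^\top$, for every weight-based model.
- Corollary 1 gives one temporal subspace that approximately contains all corrections.
- Proposition 2 evaluates the threshold for standard architectures.
- Theorem 2 shows that the threshold has optimal order, and proves a sharp square-root law for contractive RNNs.

## 2 Related Work

**Low-Rank Learning in Recurrent Models.** The closest work is Hazelden et al. (2026), whose lifting and temporal partial trace we use. Pellegrino et al. (2023) bound the singular values of an RNN's weight gradient by those of its activity and adjoint, and bound ranks across training for linear RNNs. Dobson and Ragni (2026) study the stable rank of sensitivities to past inputs. Our concern is the propagated state correction in nonlinear models.

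**Operators with Few Kronecker Terms.** Kressner and Uschmajew (2016) track rank growth along an iteration. They obtain algebraic singular value decay for the solution of a positive definite system with few Kronecker terms and a low-rank right-hand side. This is the nearest precedent for our general threshold. Our bounds preserve the Schatten exponent of the data, hold for all weight perturbations with a common subspace, and allow gates of unbounded Kronecker rank. The endpoint norm $\|\cdot\|_{(1)}$ used below is a version of the spectral-entangling strength of Kim et al. (2025).

**Interpolation and the Zeno Effect.** Proposition 1 is a factorization argument in the tradition of Maurey (1974) and Lust-Piquard (1992). Lemma 1 is a quantitative case of the stability theorem of Shneiberg (1974). We include proofs of both. The square-root upper bound uses analytic families of operators (Stein, 1956). The matching example adapts the interaction-free measurement of Kwiat et al. (1995), which also underlies the quadratic relation in query complexity found by Lin and Lin (2016).

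## 3 Every Weight-Based Model Has a Canonical Outer Core

### 3.1 The Lifted Model

We write $\|X\|_p$ for the Schatten (quasi-)norm, $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. Matrix spaces carry the Frobenius inner product, and $(S\otimes A)X=SXA^\top$. Logarithms are natural.

A weight-based model has a lifted state $Z\in\mathbb R^{k\times N}$ solving a constraint $\mathcal F(Z,x,W)=0\in\mathbb R^{k\times N}$. Any finite state can be arranged in $k$ rows by adding coordinates constrained to be zero. The weights $W\in\mathbb R^{n\times m}$ enter only through one block of columns of $\mathcal F$, of the form $Q-VW^\top$. We assume $V\ne0$.

Well-posedness means that $\mathcal L=D_Z\mathcal F$ is invertible, and we put $\mathcal P=\mathcal L^{-1}$. The state of interest $h$ consists of some or all columns of $Z$. By the implicit function theorem,
$$J=\mathcal P_{\rm core}J_0,\qquad J_0\,\delta W=V\delta W^\top,\qquad \mathcal P_{\rm core}=\mathcal R\mathcal P\mathcal E,$$
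where $\mathcal E$ inserts zero columns and $\mathcal R$ selects the columns of $h$. This is (1).

**Temporal Effective Rank.** For an orthonormal basis $(\Omega_i)$ of $\mathbb R^{n\times m}$, let
$$T=\sum_i(J\Omega_i)(J\Omega_i)^\top\in\mathbb R^{k\times k}.$$
Up to normalization, this is the temporal view $\mathrm{GeNTK}^{temp}$ of Hazelden et al.

Throughout, $1<q<\infty$ and $\alpha=q/(q+1)$. For a nonzero $X\succeq0$ with normalized eigenvalues $p_1\ge p_2\ge\cdots$, the Rényi effective rank is
$$\operatorname{erank}_\alpha X=\Big(\sum_ip_i^\alpha\Big)^{1/(1-\alpha)}=\big(\|X\|_\alpha/\operatorname{tr}X\big)^q .$$
It lies between the participation ratio and the rank. It also controls the unexplained variance. Since $p_j^\alpha\le j^{-1}\sum_ip_i^\alpha$,
$$\sum_{i>j}p_i\le p_j^{1-\alpha}\sum_ip_i^\alpha\le(\operatorname{erank}_\alpha X/j)^{1/q}. \tag{2}$$

### 3.2 The Smallest Dominating Kronecker Product

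Say that $\Theta\succeq0$ *covers* a set $\mathcal C$ of matrices with $k$ rows if $\langle Y,E\rangle^2\le\operatorname{tr}(E^\top\Theta E)$ for all $Y\in\mathcal C$ and all $E$. For $\mathcal C=\{J\delta W:\|\delta W\|_F\le1\}$, this says exactly that $\mathrm{GeNTK}\preceq\Theta\otimes I$.

> **Proposition 1 (Outer core).** A nonempty compact set $\mathcal C$ has a unique cover of least $q$-norm. That norm is the maximum of $\|X\|_\alpha$ over $\mathcal X=\operatorname{conv}\{YY^\top:Y\in\mathcal C\}$.

*Proof.* If $\Theta$ covers $\mathcal C$, each $Y\in\mathcal C$ equals $\Theta^{1/2}B$ with $\|B\|_F\le1$. By concatenation, each $X\in\mathcal X$ equals $\Theta^{1/2}BB^\top\Theta^{1/2}$ with $\|B\|_F\le1$. Since $\frac1{2\alpha}=\frac1{2q}+\frac12$, Hölder's inequality gives $\|X\|_\alpha=\|\Theta^{1/2}B\|_{2\alpha}^2\le\|\Theta\|_q$.

Conversely, let $X_\varepsilon$ maximize $\operatorname{tr}(X+\varepsilon I)^\alpha$ over $\mathcal X$, and put $A=X_\varepsilon+\varepsilon I$. First-order optimality gives, for every $Y\in\mathcal C$,
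$$\operatorname{tr}(Y^\top A^{\alpha-1}Y)\le\operatorname{tr}(A^{\alpha-1}X_\varepsilon)\le\operatorname{tr}A^\alpha .$$
By Cauchy–Schwarz, $(\operatorname{tr}A^\alpha)A^{1-\alpha}$ covers $\mathcal C$. Its $q$-norm is $\|A\|_\alpha$, because $(1-\alpha)q=\alpha$. A limit point as $\varepsilon\to0$ is a cover with the required norm. It is unique because the covers form a convex set and the $q$-norm is strictly convex. ∎

The *outer core* $\Theta_q$ is the matrix of least $q$-norm with $\mathrm{GeNTK}\preceq\Theta_q\otimes I$. It depends only on the NTK, and so not on the lifting. Proposition 1 gives
$$\|\Theta_q\|_q=\max\Big\{\big\|[JW_1,\dots,JW_j]\big\|_{2\alpha}^2:\ j\ge1,\ \sum_i\|W_i\|_F^2\le1\Big\}. \tag{3}$$
When $J=J_0$, the outer core is $VV^\top$ and $T=nVV^\top$.

## 4 The Weight-Site Core Controls the Outer Core

For $-1\le s\le1$, write $|X|_s=\|X\|_{2/(1+s)}$. Thus $|X|_0=\|X\|_F$ and $|X|_{1/q}=\|X\|_{2\alpha}$. For a linear operator $\mathcal B$ between spaces of matrices with $k$ rows, let $\|\mathcal B\|_{(s)}$ be the least $c$ such that
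$$\big|[\mathcal BX_1,\dots,\mathcal BX_j]\big|_s\le c\,\big|[X_1,\dots,X_j]\big|_s$$
for all $j$ and all complex $X_i$. These norms are submultiplicative, and
$$\|\mathcal B\|_{(0)}=\|\mathcal B\|,\qquad \|S\otimes A\|_{(s)}\le\|S\|\|A\|.$$
In particular they are always finite. They are log-convex in $s$ (Appendix A.1).

> **Theorem 1 (Universal outer Kronecker core).** Consider any well-posed weight-based model. Fix any $\nu\ge1$ and put
> $$M=\max\big(\|\mathcal L\|_{(1/\nu)},\|\mathcal L\|_{(-1/\nu)}\big),\qquad\kappa=M\|\mathcal P\|.$$
> For every $q\ge4\kappa\nu$, the following hold.
>
> (a) The factorization (1) extends to
> $$\mathrm{GeNTK}=\mathcal P_{\rm core}(VV^\top\otimes I_n)\mathcal P_{\rm core}^*\preceq\Theta_q\otimes I,\qquad\|\Theta_q\|_q\le4\|\mathcal P\|^2\|VV^\top\|_q .$$
>
> (b) The temporal view satisfies $\|T\|_\alpha\le4n\|\mathcal P\|^2\|VV^\top\|_\alpha$.
>
> (c) If $h$ is the whole lifted state, then also $\|\Theta_q\|_q\ge M^{-2}\|VV^\top\|_q$, and
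> $$\kappa^{-2q}\le\frac{\operatorname{erank}_\alpha T}{\operatorname{erank}_\alpha VV^\top}\le(2\kappa)^{2q}.$$

*Proof.* We bound the propagator in a Schatten norm below 2, transfer this bound to the cores, and then reverse the argument.

**(1) Bound the Propagator.** Lemma 1 in Appendix A.1 gives $\|\mathcal P\|_{(1/q)}\le2\|\mathcal P\|$. Inserting or selecting columns does not increase a Schatten norm. Hence, for all $W_1,\dots,W_j$,
$$\big\|[JW_i]_i\big\|_{2\alpha}\le2\|\mathcal P\|\,\big\|[J_0W_i]_i\big\|_{2\alpha}. \tag{4}$$

**(2) Pass to the Cores.** Maximize (4) over $\sum_i\|W_i\|_F^2\le1$ and apply (3) to both $J$ and $J_0$. This proves (a). If instead $(W_i)$ is an orthonormal basis, the two block rows have Gram matrices $T$ and $nVV^\top$. This proves (b).

**(3) Reverse the Inequality.** If $h=Z$, then $\mathcal EJ_0=\mathcal LJ$. Log-convexity gives $\|\mathcal L\|_{(s)}\le M$ for $|s|\le1/\nu$. Repeating step 2 yields
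$$\|VV^\top\|_q\le M^2\|\Theta_q\|_q,\qquad n\|VV^\top\|_\alpha\le M^2\|T\|_\alpha.$$
The same comparisons at $s=0$ yield $M^{-2}\le\operatorname{tr}T/(n\operatorname{tr}VV^\top)\le\|\mathcal P\|^2$. Together with (b), these inequalities prove (c). ∎

**Interpretation.** Factorization (1) gives the cover $\|\mathcal P\|^2\|V\|^2I_k$, whose $q$-norm grows as $k^{1/q}$. Theorem 1 removes this growth in the number of trials and times.

For any choice of $h$ with $J\neq0$, let $g=\operatorname{tr}\mathrm{GeNTK}/(n\operatorname{tr}VV^\top)$ be the mean-square gain of propagation. Part (b) then reads
$$\operatorname{erank}_\alpha T\le(4\|\mathcal P\|^2/g)^q\operatorname{erank}_\alpha VV^\top .$$
By (2), this bounds the number of temporal modes needed to explain any fixed share of the variance.

Restricting the trainable weights to a subspace only decreases $\mathrm{GeNTK}$ and $T$. Parts (a) and (b) therefore also cover frozen weights and block-diagonal stacks of layers.

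### 4.1 All Corrections Lie Near One Temporal Subspace

> **Corollary 1 (Self-referential bias after propagation).** In the setting of Theorem 1, let $\Lambda=2\|\mathcal P\|\|V\|_{2q}$, and let $\Pi_j$ project onto the top $j$ eigenvectors of $\Theta_q$. Then
> $$\|(I-\Pi_j)J\delta W\|_F\le\Lambda\,j^{-1/(2q)}\|\delta W\|_F\quad\text{for every }\delta W.$$
> Suppose further that $q\ge4\kappa\nu$ along a piecewise smooth path of well-posed solutions. Then the total change in $h$ is within Frobenius distance $j^{-1/(2q)}\int\Lambda\|\dot W\|_F\,dt$ of a matrix of rank at most $j$.

*Proof.* We have $J\delta W=\Theta_q^{1/2}B$ with $\|B\|_F\le\|\delta W\|_F$. Also $\lambda_{j+1}(\Theta_q)\le j^{-1/q}\Lambda^2$. This gives the first claim. Along a path, (3) gives $\|\dot h\|_{2\alpha}\le\Lambda\|\dot W\|_F$. Integrate, and apply (2) to the Gram matrix of the total change. ∎

**Remarks.** The second claim holds for any optimizer, and the activity subspace may rotate during training.

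### 4.2 Standard Architectures Have a Width-Independent Threshold

The quantity $M$ involves only the local Jacobian $\mathcal L$, so it can be estimated one operation at a time. We use the factorization norm $\gamma_2(Y)$, the least product of the largest row norms of $A$ and $B$ over all $Y=AB^\top$. It is a norm, and it satisfies
$$\gamma_2(Y\circ Y')\le\gamma_2(Y)\gamma_2(Y'),\qquad\gamma_2(Y)\le\sqrt{\operatorname{rank}Y}\,\max_{ij}|Y_{ij}|.$$
The first inequality follows by tensoring factorizations. For the second, see Linial et al. (2007).

> **Proposition 2 (Elementary operations).** Let $r\ge1$, $\nu\ge1$ and $|s|\le1/\nu$.
>
> (a) *Analytic gates.* Let $f$ be real analytic near $[-\beta,\beta]^d$. Let $Y_1,\dots,Y_d$ have entries in $[-\beta,\beta]$ and rank at most $r$, or more generally $\gamma_2(Y_i)\le\beta\sqrt r$. There is $C=C(f,\beta)$ such that $\mathcal BX=f(Y_1,\dots,Y_d)\circ X$ satisfies $\|\mathcal B\|_{(s)}\le C$ whenever $\nu\ge C\log(3r)$.
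>
> In each of the following cases, the derivative $\mathcal B$ of the operation satisfies $\|\mathcal B\|_{(s)}\le e\|\mathcal B\|$.
>
> (b) *Attention* with $n_{\rm head}$ heads, whose queries, keys and values have rank at most $r$, if $\nu\ge\log(3rn_{\rm head})$.
>
> (c) *Layer normalization* whose normalized output has rank at most $r$, if $\nu\ge\log(3r)$.
>
> (d) *ReLU* whose input has no zero entry, and whose input and output have rank at most $r$, if $\nu\ge r$.

*Proof.* See Appendix A.2. ∎

**Remarks.** For an RNN, a GRU or a transformer, $\mathcal L$ is a fixed sum of products of these derivatives and of Kronecker products. The matrices in the proposition are weight sites or their images under weights. One may therefore take $r=\operatorname{rank}V$, with a constant column in $V$ for biases. Then $M$ is bounded in terms of the constants $C$ and the operator norms of the individual operations, with no further dependence on width, batch size or sequence length. For a fixed architecture with analytic activations, $\nu=O(\log(3r))$.

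## 5 The Threshold Is Sharp, and Contractive RNNs Obey a Square-Root Law

Consider the tanh RNN
$$H=\tanh(SHW_{\rm rec}^\top+XW_{\rm in}^\top),\qquad V=[SH,X],$$
where $S$ delays each trial by one step and the initial state is zero. We take $h=H$ and $Z=(H,Q)$, with $Q$ the preactivation. Let $\mathcal D$ be entrywise multiplication by $1-H\circ H$, and let $\mathcal W=S\otimes W_{\rm rec}$. Then
$$\mathcal L(\delta H,\delta Q)=(\delta H-\mathcal D\delta Q,\ \delta Q-\mathcal W\delta H),\qquad J=\sum_{j\ge0}(\mathcal D\mathcal W)^j\mathcal DJ_0. \tag{5}$$

> **Theorem 2 (Sharp thresholds).** Fix $\tau\ge2$ and $r\ge4$.
>
> (a) Suppose $\|W_{\rm rec}\|\le1-1/\tau$ and $\operatorname{rank}H\le r$, or more generally $\gamma_2(H)^2\le r$. For $q\ge5\sqrt\tau\log r$,
> $$\|\Theta_q\|_q\le4\tau^2\|VV^\top\|_q,\qquad\|T\|_\alpha\le4\tau^2n\|VV^\top\|_\alpha .$$
> Moreover, there is a matrix $\Theta$ depending only on $H,X,\tau,q$ with $\mathrm{GeNTK}\preceq\Theta\otimes I$ and $\|\Theta\|_q\le4\tau^2\|VV^\top\|_q$.
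>
> (b) If $1<q\le\frac1{33}\sqrt\tau\log r$, there is a sequence of tanh RNNs with $\|W_{\rm rec}\|\le1-1/\tau$ and $\operatorname{rank}H,\operatorname{rank}V\le r$, along which
> $$\|\Theta_q\|_q/\|VV^\top\|_q\to\infty,\qquad\operatorname{erank}_\alpha T\to\infty. \tag{6}$$
>
> (c) If $1<q\le\frac19\tau\log r$, then (6) holds along a sequence of tanh RNNs with $\operatorname{rank}H,\operatorname{rank}V\le r$, $\|W_{\rm rec}\|\le2$, $\|\mathcal P\|\le10\tau$, and $M\le5$ for $\nu=\log r$.

*Proof.* Appendix A.3 proves (a). The main step is that a gate with entries in $[0,1]$ expands the norm $|\cdot|_s$ only to second order in $s$. Appendix A.4 proves (b) and (c), using networks whose linearizations compute all parities of the input history. ∎

**Interpretation.** In (c) we have $\kappa\le50\tau$. The threshold $4\kappa\nu$ in Theorem 1 is therefore optimal up to an absolute factor, even within tanh RNNs. Parts (a) and (b) show that contractive weights lower it from order $\tau\log r$ to exactly order $\sqrt\tau\log r$. Part (a) needs no bound on the inputs or preactivations, and its core, like $VV^\top$, is determined by the forward pass.

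## 6 Discussion

The weight-site core constrains the full NTK even when propagation mixes space and time. The constraint has to be spectral: the examples of Theorem 2 have bounded $\operatorname{rank}V$ and bounded $\|\mathcal P\|$, yet $\operatorname{rank}T$ is unbounded.

The results have limits. The bounds are worst-case, and they improve on the trivial cover only when $k$ is large. The thresholds are sharp only up to absolute constants, and we do not know whether the linear dependence on $r$ for ReLU is necessary. Outside Theorem 2(a), finding the outer core requires the Jacobian as well as the forward pass. Finally, Corollary 1 assumes that its threshold condition persists during training, and we do not prove that GD maintains it.

## References

- L. Dobson and A. Ragni. Temporal rank in recurrent neural networks. arXiv:2611.24394, 2026.
- I. Gohberg and M. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators*. AMS, 1969.
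- J. Hazelden, L. Driscoll, E. Shlizerman and E. Shea-Brown. The global empirical NTK: self-referential bias and dimensionality of gradient descent learning. *TMLR*, 2026. arXiv:2605.08746.
- D. Kim et al. Spectral small-incremental-entangling: breaking quasi-polynomial complexity barriers in long-range interacting systems. arXiv:2509.12014, 2025.
- D. Kressner and A. Uschmajew. On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems. *Linear Algebra Appl.*, 2016. arXiv:1406.7026.
- P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger and M. Kasevich. Interaction-free measurement. *Phys. Rev. Lett.*, 1995.
- C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing*, 2016.
- N. Linial, S. Mendelson, G. Schechtman and A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 2007.
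- F. Lust-Piquard. A Grothendieck factorization theorem on 2-convex Schatten spaces. *Israel J. Math.*, 1992.
- B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.
- A. Pellegrino, N. A. Cayco-Gajic and A. Chadwick. Low tensor rank learning of neural dynamics. *NeurIPS*, 2023. arXiv:2308.11567.
- I. Ya. Shneiberg. Spectral properties of linear operators in interpolation families of Banach spaces. *Mat. Issled.*, 1974.
- E. M. Stein. Interpolation of linear operators. *Trans. Amer. Math. Soc.*, 1956.

## A Appendix

### A.1 Interpolation and the Propagator

Operators act on block rows $[X_1,\dots,X_j]$ one block at a time. We use two standard facts.

**Three lines** (Gohberg and Krein, 1969, §III.13). Let $-1\le s_0<s_1\le1$. Let $\Phi$ be a bounded continuous matrix function on the strip $s_0\le\operatorname{Re}\zeta\le s_1$, analytic in its interior. If $|\Phi(\zeta)|_{s_i}\le A_i$ on the line $\operatorname{Re}\zeta=s_i$, then
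$$|\Phi(s)|_s\le A_0^{1-\theta}A_1^\theta\qquad\text{at }s=(1-\theta)s_0+\theta s_1,\quad 0\le\theta\le1.$$

**Extension.** Let $|s|<1$, and let $X\ne0$ have compact singular value decomposition $U_1\Sigma U_2^*$ and norm $\eta=|X|_s$. Put
$$X(\zeta)=\eta\,U_1(\Sigma/\eta)^{(1+\zeta)/(1+s)}U_2^* .$$
This entire function satisfies $X(s)=X$, and $|X(\zeta)|_{\operatorname{Re}\zeta}=\eta$ for $|\operatorname{Re}\zeta|\le1$.

Applying three lines to $\mathcal BX(\zeta)$ shows that $\|\mathcal B\|_{(s)}$ is log-convex. Schatten duality gives $\|\mathcal B\|_{(-s)}=\|\mathcal B^*\|_{(s)}$.

**Lemma 1.** *In the setting of Theorem 1, $\|\mathcal P\|_{(1/q)}\le2\|\mathcal P\|$.*

*Proof.* Put $a=1/\nu$ and $s=1/q$. Log-convexity gives $M\ge\|\mathcal L\|$, so $\kappa\ge1$ and
$$\frac s{a-s}\le\frac1{4\kappa-1}\le\frac1{3\kappa}.$$
Take a block row $X$ with $|X|_s=1$, and set $Y=\mathcal LX$ and $\eta=|Y|_s$. Extend both matrices as above. The function
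$$\Phi(\zeta)=\frac{\mathcal LX(\zeta)-Y(\zeta)}{\zeta-s}$$
is entire and bounded on $|\operatorname{Re}\zeta|\le a$. On the two boundary lines, $|\Phi(\zeta)|_{\pm a}\le(M+\eta)/(a-s)$. Three lines gives the same bound for $|\Phi(0)|_0$. Therefore
$$\frac1{\|\mathcal P\|}\le|\mathcal LX(0)|_0\le\eta+\frac{M+\eta}{3\kappa}\le\frac{4\eta}3+\frac1{3\|\mathcal P\|}.$$
Thus $\eta\ge1/(2\|\mathcal P\|)$, which is the claim. ∎

**Lemma 2.** *(i) If $\mathcal B$ is a sum of $R$ Kronecker products, then $\|\mathcal B\|_{(s)}\le R^{|s|/2}\|\mathcal B\|$.*

*(ii) If $\mathcal BX=Y\circ X$, where $\max_{ij}|Y_{ij}|\le1$ and $\gamma_2(Y)\le\gamma$, then $\|\mathcal B\|_{(s)}\le\gamma^{|s|}$.*

*Proof.* Both hypotheses, and the value of $\|\mathcal B\|$, are preserved by adjoints and by passing to block rows. By duality and log-convexity it suffices to treat $s=1$. For the nuclear norm, it suffices to test matrices $uv^*$ with unit vectors $u,v$.

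In (i), the image has rank at most $R$ and Frobenius norm at most $\|\mathcal B\|$. Its nuclear norm is thus at most $\sqrt R\|\mathcal B\|$.

In (ii), take an optimal factorization $Y=AB^\top$. The image is $\operatorname{diag}(u)AB^\top\operatorname{diag}(\bar v)$. Its nuclear norm is at most $\|\operatorname{diag}(u)A\|_F\|\operatorname{diag}(v)B\|_F\le\gamma$. ∎

### A.2 Proof of Proposition 2

**Analytic gates.** Expand $f(\beta y)=\sum_{\mathbf j\in\mathbb N_0^d}c_{\mathbf j}\prod_iC_{j_i}(y_i)$ in Chebyshev polynomials. By Bernstein's estimate for analytic functions, $|c_{\mathbf j}|\le c_0e^{-c_1|\mathbf j|}$, where $|\mathbf j|=\sum_ij_i$ and $c_0,c_1>0$ depend on $f$ and $\beta$.

Applied entrywise, $C_j(Y_i/\beta)$ has entries in $[-1,1]$. The recurrence $C_{j+1}=2yC_j-C_{j-1}$ gives $\gamma_2(C_j(Y_i/\beta))\le(3\sqrt r)^j$. By Lemma 2(ii),
$$\|\mathcal B\|_{(s)}\le c_0\sum_{\mathbf j}e^{-c_1|\mathbf j|}(3\sqrt r)^{|\mathbf j|/\nu}.$$
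For $\nu\ge(2/c_1)\log(3r)$, this is at most $c_0(1-e^{-c_1/2})^{-d}$.

**Attention.** A head outputs $AU$, where $U$ holds the values and $A\in\mathbb R^{k\times k}$ depends on the queries $Q$ and keys $K$ through $QK^\top$. The derivative in $U$ is $A\otimes I$.

The derivative in $Q$ sees the rows of $\delta Q$ only through their projections on the row space of $K$. Its output rows lie in the row space of $U$. In bases of these two spaces, it is a sum of at most $r^2$ Kronecker products. The derivative in $K$ is treated in the same way. Now apply Lemma 2(i) with $R=n_{\rm head}(1+2r^2)\le(3rn_{\rm head})^2$.

**Layer normalization.** On row $t$ the derivative is $\sigma_t^{-1}(\Pi-y_ty_t^\top/d)$. Here $\Pi$ is the centering matrix, $\sigma_t$ is the normalizing scale, and $y_t\in\mathbb R^d$ is the normalized output. Expanding the $y_t$ in a basis of their span gives at most $1+r^2$ Kronecker products. Apply Lemma 2(i).

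**ReLU.** Let $Y$ be the input and $Y_\pm=\max(\pm Y,0)$. Since $Y_-=Y_+-Y$, the matrix $[Y_+,Y_-]$ has rank at most $2r$.

We claim that rows of this matrix spanning dimension $d$ carry at most $2^d$ sign patterns of $Y$. This is clear if there is only one pattern. Otherwise some column $i$ of $Y$ takes both signs on these rows. The rows with $Y_{ti}>0$ vanish in column $i$ of $Y_-$, whereas the other rows do not. They therefore span dimension at most $d-1$. The same holds for the rows with $Y_{ti}<0$, and the claim follows by induction.

The gate thus has at most $4^r$ distinct rows, so it is a sum of at most $4^r$ Kronecker products. Apply Lemma 2(i). ∎

### A.3 Proof of Theorem 2(a)

**A gate expands only to second order.** Put $a=1/\log r<1$. The operator $I-\mathcal D$ multiplies entrywise by $H\circ H$, and $\gamma_2(H\circ H)\le r$. Lemma 2(ii) gives $\|I-\mathcal D\|_{(a)}\le e$. We claim that
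$$\|\mathcal D\|_{(\theta a)}\le\exp(\pi e\,\theta^2)\qquad(0<\theta<1). \tag{7}$$

On the strip $0\le\operatorname{Re}\zeta\le1$, define the bounded analytic functions
$$\psi(\zeta)=\frac{\sin\frac\pi2(\zeta-\theta)}{\sin\frac\pi2(\zeta+\theta)},\qquad\mathcal D_\zeta=\mathcal D+\psi(\zeta)(I-\mathcal D).$$
Then $\mathcal D_\theta=\mathcal D$. We estimate $\mathcal D_\zeta$ on the boundary using $|\sin(x+iy)|^2=\sin^2x+\sinh^2y$.

On $\operatorname{Re}\zeta=0$ we have $|\psi|=1$. The entries of the gate lie in $[0,1]$, so $\|\mathcal D_\zeta\|_{(0)}\le1$.

At $\zeta=1+it$ we have $|\cos(\pi\zeta/2)|=|\sinh(\pi t/2)|$, and so
$$|1-\psi(\zeta)|=\frac{2\sin(\pi\theta/2)\,|\cos(\pi\zeta/2)|}{|\sin\frac\pi2(\zeta+\theta)|}\le\pi\theta .$$
Since $\mathcal D_\zeta=I-(1-\psi)(I-\mathcal D)$, this gives $\|\mathcal D_\zeta\|_{(a)}\le1+\pi e\theta$.

Extend a block row $X$ from $s=\theta a$, and apply three lines to $\mathcal D_{\zeta/a}X(\zeta)$ on $0\le\operatorname{Re}\zeta\le a$. We obtain $|\mathcal DX|_{\theta a}\le(1+\pi e\theta)^\theta|X|_{\theta a}$, which proves (7).

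**Summing the series.** Let $\rho=1-1/\tau$ and $\theta=(\log r)/q\le1/(5\sqrt\tau)$. By (7), $\|\mathcal D\|_{(1/q)}\le e^{1/(2\tau)}$. Also $\|\mathcal W\|_{(1/q)}\le\rho$. Hence (5) gives
$$\|\mathcal P_{\rm core}\|_{(1/q)}\le\frac1{e^{-1/(2\tau)}-\rho}\le2\tau .$$
Step 2 of the proof of Theorem 1 now gives both inequalities.

**Dependence on the forward pass alone.** Keep $\mathcal D$ and $V$ fixed in (5). Let $\mathcal C$ be the compact set of all $J\delta W$ obtained with $\|\delta W\|_F\le1$ and any $\|W_{\rm rec}\|\le\rho$.

The blocks of a block row may now use different recurrent matrices. The operator $S\otimes\operatorname{diag}(W_{{\rm rec},i})$ still expands $|\cdot|_{1/q}$ by at most $\rho$, so the series estimate is unchanged. Proposition 1 supplies a single cover of $\mathcal C$ with norm at most $4\tau^2\|VV^\top\|_q$. ∎

### A.4 Proof of Theorem 2(b) and (c)

Let $b=2^d$ be the largest power of two with $2b\le r$. Then $b\ge2$ and $b^3\ge4b>r$. For symbols $u,w\in\mathbb F_2^d$, write $\chi(u,w)=(-1)^{\langle u,w\rangle}$. Again let $\rho=1-1/\tau$, so that $\log(1/\rho)\le1.39/\tau$.

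A *switch* consists of an integer $\mu\ge1$, a real $2\times2$ matrix $\Gamma$, diagonal zero-one matrices $\Delta_\pm$ and a unit vector $\xi$, such that
$$(\Gamma\Delta_\pm)^\mu\xi=g_\pm\xi,\qquad g_+g_-<0,\qquad|g_+|\ge|g_-|.$$
We build networks from an arbitrary switch, and then choose two switches.

**The network.** Fix $\ell\ge1$. There are $n_x=b^\ell$ trials, indexed by words $w=(w_1,\dots,w_\ell)$, each of length $n_t=\mu\ell+1$. Trial $w$ shows each of its symbols for $\mu$ consecutive steps, and then shows the symbol $0$.

For each word $u$ and each layer $j\in\{1,\dots,n_t\}$ there is a pair of neurons, and every neuron has a twin. Thus $n=4n_tn_x$ and $k=n_tn_x$. A symbol $a$ is presented as the input $\sqrt n\,e_a\in\mathbb R^b$.

Let $W_0$ map pair $(u,j)$ to pair $(u,j+1)$ by $\Gamma$ for $j<n_t$, with no other connections. Set
$$W_{\rm rec}=W_0\otimes\omega\omega^\top,\qquad\omega=(1,-1)^\top/\sqrt2,$$
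where the second factor acts on twins. Then $\|W_{\rm rec}\|=\|\Gamma\|$.

Twins have equal input weights. For $j<n_t$, the weights from symbol $a$ to pair $(u,j)$ are the diagonal entries of $z(I-\Delta_\epsilon)$, where $\epsilon=\chi(u_{\lceil j/\mu\rceil},a)$ and $z>0$. The last layer has zero input weights.

By induction on time, twins have equal activity and the recurrent input vanishes. The state therefore depends only on the current symbol. Consequently,
$$\operatorname{rank}H\le b,\qquad\operatorname{rank}V\le2b\le r,\qquad\operatorname{tr}VV^\top\le2nk .$$
As $z\to\infty$, the gates converge to the matrices $\Delta_\epsilon$, and those of the last layer equal $I$. For fixed $\ell$, both $J$ and $\mathcal P$ converge. We compute in this limit, and then choose a large finite $z$ for each $\ell$.

**The temporal spectrum.** For each word $u$, perturb the input weights of layer $(u,1)$ by $(\xi\otimes\omega)\mathbf 1^\top/\sqrt b$. These perturbations are orthonormal. Each adds $\sqrt{n/b}\,\xi\otimes\omega$ to the preactivation of that layer.

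A perturbation advances one layer per step. On trial $w$, the response of layer $(u,n_t)$ at time $n_t$ is therefore
$$\sqrt{n/b}\ \prod_{i=1}^\ell g_{\chi(u_i,w_i)}\ \xi\otimes\omega .$$
Put $G=(g_{\chi(u,w)})_{w,u\in\mathbb F_2^d}$ and $Y=\sqrt{n/b}\,G^{\otimes\ell}$. The principal submatrix of $T$ at the final time then dominates $YY^\top$.

The Hadamard matrix $\mathsf H=(\chi(u,w))$ satisfies $\mathsf He_0=\mathbf 1$, so
$$G=\mathsf H\Big(\tfrac{g_+-g_-}2I+\tfrac{g_++g_-}2e_0\mathbf 1^\top\Big),\qquad|\det G|=b^{b/2}\Big|\tfrac{g_+-g_-}2\Big|^{b-1}|g_+|.$$
The conditions on $g_\pm$ give $|\det G|^{2/b}\ge b|g_+g_-|$. By eigenvalue interlacing and the arithmetic–geometric mean inequality,
$$\|T\|_\alpha\ge n_x^{1/\alpha}|\det Y|^{2/n_x}\ge\frac nb\,n_x^2\big(b^{1/q}|g_+g_-|\big)^\ell .$$
Since $n\operatorname{tr}VV^\top\le8n\,n_t^2n_x^2$, all sufficiently large finite $z$ satisfy
$$\frac{\|T\|_\alpha}{n\operatorname{tr}VV^\top}\ge\frac{\big(b^{1/q}|g_+g_-|\big)^\ell}{16\,b\,(\mu\ell+1)^2}. \tag{8}$$
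The right side tends to infinity with $\ell$ provided that
$$\log\frac1{|g_+g_-|}\le\frac{\log r}{3q}, \tag{9}$$
because $\log r<3\log b$.

The Jacobian has rank at most $nr$, so $T$ is a sum over at most $nr$ orthonormal perturbations. By (3), $\|\Theta_q\|_q\ge\|T\|_\alpha/(nr)$. Moreover, $\|VV^\top\|_q\le\operatorname{tr}VV^\top$ and $\operatorname{tr}T\le n\|\mathcal P_{\rm core}\|^2\operatorname{tr}VV^\top$. Hence (8) and (9) imply (6) whenever $\|\mathcal P_{\rm core}\|$ stays bounded.

**A contractive switch.** Let $\mu=\lceil2\sqrt\tau\rceil\ge3$, and let $O$ be the rotation by $\pi/\mu$. Take
$$\Gamma=\rho O,\qquad\Delta_+=I,\qquad\Delta_-=\operatorname{diag}(1,0),\qquad\xi=Oe_1.$$
Then $g_+=-\rho^\mu$ and $g_-=\rho^\mu\cos^\mu(\pi/\mu)$. We have $\mu\le2.71\sqrt\tau$, and $-\log\cos x\le0.64x^2$ on $[0,\pi/3]$. Therefore
$$\log\frac1{|g_+g_-|}\le\frac{2.78\mu}\tau+\frac{0.64\pi^2}\mu<\frac{11}{\sqrt\tau}.$$
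So (9) holds for $q\le\frac1{33}\sqrt\tau\log r$. Here $\|W_{\rm rec}\|=\rho$ and $\|\mathcal P_{\rm core}\|\le\tau$. This proves (b).

**A one-step switch.** Take $\mu=1$ and
$$\Gamma=\rho\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad\Delta_+=\operatorname{diag}(1,0),\qquad\Delta_-=\operatorname{diag}(0,1),\qquad\xi=\frac{(1,1)^\top}{\sqrt2}.$$
Then $g_\pm=\pm\rho$, so (9) holds for $q\le\frac19\tau\log r$. Also $\|\Gamma\|=2\rho$ and $\Gamma\Delta_\pm\Gamma=\pm\rho\Gamma$.

In the limit $z\to\infty$, the operator $(\mathcal D\mathcal W)^j$ shifts each pair by $j$ times and $j$ layers, through a matrix of norm at most $2\rho^j$. Distinct pairs have distinct images. Hence $\|(I-\mathcal D\mathcal W)^{-1}\|\le2\tau$.

The solution of $\mathcal L(\delta H,\delta Q)=(E_1,E_2)$ is
$$\delta H=(I-\mathcal D\mathcal W)^{-1}(E_1+\mathcal DE_2),\qquad\delta Q=E_2+\mathcal W\delta H .$$
Thus $\|\mathcal P\|\le6\sqrt2\,\tau+1<10\tau$ in the limit, and $\|\mathcal P\|\le10\tau$ for large finite $z$.

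Finally, the gate has at most $b\le r$ distinct rows. Lemma 2(i) gives $\|\mathcal D\|_{(\pm1/\log r)}\le\sqrt e$, so $M\le1+\sqrt e+2<5$. This proves (c). ∎
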